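# Sampled trees for multistage robust convex programs: The price of common and of independent samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dabbene, Maggioni and Pflug bound a multistage robust program from below by a random tree in which all nodes of a stage share one sample. Drawing a fresh sample at every node is a natural attempt at improvement, since it uses more data at the same tree size. We determine how much this can gain and how much it can lose, in the worst case over jointly convex programs.

Fix the number $H\ge2$ of uncertain stages, the dimension $n$ of each decision and the confidence level, and use the same branching at all stages. To match independent sampling with branching $M$, common sampling needs branching $\Theta(M^H)$. To match common sampling with branching $N$, independent sampling needs branching $\Theta(N^\kappa)$, where

$$\kappa=\frac{H}{1+\sum_{i=0}^{H-2}(n+1)^{-i}} .$$

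Thus fresh samples lose at most a constant factor when $H=2$, and can lose a power of $N$ for every $H\ge3$. One linear program, not depending on $N$, attains the exponent $\kappa$.

## Multistage robust convex programs

Consider

$$\mathrm{RO}:=\inf_{x_1}\ \sup_{\xi_1\in\Xi_1}\cdots\inf_{x_H}\ \sup_{\xi_H\in\Xi_H} f(x_1,\dots,x_H,\xi_1,\dots,\xi_H), \tag{1}$$

where $x_t\in\mathbb R^{n_t}$ with $n_t\ge1$. The function $f$ is extended-real-valued and jointly convex in $x$ for every $\xi$. Constraints are expressed by the value $+\infty$. The linear programs of Dabbene, Maggioni and Pflug (2019) have this form once the last recourse decision $x_{H+1}$ is minimized out.

Each $\Xi_t$ carries a probability measure $\mathbb P_t$. We write

$$k_t=n_t+1,\qquad k=\max_t k_t,\qquad D_t=k_1\cdots k_t,\qquad D_0=1.$$

A *scenario tree* $\mathcal T$ is a finite rooted tree with all leaves at depth $H$, whose nodes at depth $t\ge1$ have labels in $\Xi_t$. Nodes with equal labels are kept distinct. A policy attaches a decision $x_t$ to each node at depth $t-1$. The value $v(\mathcal T)$ is the infimum, over policies, of the largest cost of a root-to-leaf path. We assume that it is a measurable function of the labels.

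A *subtree* is a union of root-to-leaf paths, and passing to a subtree cannot increase the value. Since $v(\mathcal T)\le\mathrm{RO}$, the tree with the larger value gives the better bound.

## Common samples and independent samples

For each stage, take an i.i.d. sequence with law $\mathbb P_t$, independently across stages. A *sampled tree* with branching $\mathbf N=(N_1,\dots,N_H)$ assigns in advance $N_t$ distinct indices to every node at depth $t-1$. The corresponding draws label the children of that node. There are $\bar N_t=N_1\cdots N_t$ nodes at depth $t$, and we put $\bar N_0=1$.

The two extreme assignments are:

- the **common tree** $\mathcal T_{\rm com}^{\mathbf N}$, in which all nodes of a stage use the same indices;
- the **independent tree** $\mathcal T_{\rm ind}^{\mathbf N}$, in which different nodes use disjoint indices.

A scalar superscript means equal branching at all stages. The trees $\mathcal T_{\rm com}^N$ and $\mathcal T_{\rm ind}^N$ lead to programs of the same size. The first uses $HN$ draws and the second uses $N+\dots+N^H$.

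## Comparing two sampled trees

For static programs, the probability that a further sample cuts off the sampled solution was bounded by Calafiore and Campi (2005). Its distribution was bounded sharply by Campi and Garatti (2008) and Calafiore (2010). Vayanos, Kuhn and Rustem (2012) applied this theory to multistage programs through decision rules.

The closest work is that of Dabbene, Maggioni and Pflug (2019), published as Maggioni, Dabbene and Pflug (2025). They study the common tree and bound the probability that its value rises when one sample is added. Here the enlarged tree is replaced by a competitor built in a different way.

Both sampling schemes are familiar for expected costs; see Chiralaksanakul and Morton (2004) and Shapiro (2006). For nested expectations, Hu, Chen and He (2020) show that reusing samples can reduce the number of draws. Our question concerns the size of the tree and a minimax objective, and we know of no earlier quantitative comparison in this setting.

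**Definition.** Fix $H$, $n_1,\dots,n_H$ and $\beta\in(0,1)$. A sampled tree $\mathcal T'$ *matches* a sampled tree $\mathcal T$ if, when the two are drawn independently,

$$\mathbb P\{v(\mathcal T')<v(\mathcal T)\}\le\beta$$

for every problem (1) with these dimensions and all measures $\mathbb P_t$.

For a vector $\mathbf M$ with positive entries, define

$$W_0(\mathbf M)=1,\qquad W_t(\mathbf M)=M_t\,W_{t-1}(\mathbf M)^{1/k_t}.$$

If all entries equal $M$, then $W_t=M^{\sigma_t}$, where $\sigma_0=0$ and $\sigma_t=1+\sigma_{t-1}/k_t$. Put

$$\kappa=\max_{1\le t\le H}\frac{t}{1+\sigma_{t-1}}\ \ge 1. \tag{2}$$

If all $n_t$ equal $n$, then $1+\sigma_{t-1}$ is the sum of the first $t$ terms of the nonincreasing sequence $1,1,k^{-1},k^{-2},\dots$. The maximum is then attained at $t=H$, which gives the formula in the abstract.

The main result, Theorem 4, says that the least $M$ for which $\mathcal T_{\rm ind}^M$ matches $\mathcal T_{\rm com}^N$ has order $N^\kappa$. We begin with the lower bound.

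## An example in which common samples converge faster

Fix a stage $\tau\le H$.

- For $t<\tau$, the observation $\xi_t=(\ell_t,j_t)$ is uniform on $[0,1]\times\{1,\dots,k_t\}$. We call $j_t$ its *side*.
- The observation $\xi_\tau=(\omega_1,\dots,\omega_\tau)$ is uniform on $[0,1]^\tau$.
- For $t<\tau$, the decision $x_t$ lies in $\{x\in[-1,1]^{k_t}:\sum_jx_j=0\}$. Eliminating one coordinate leaves $n_t$ variables.

The remaining decisions and observations do not affect the cost. With $\ell_\tau:=0$, let

$$f(x,\xi)=\sum_{t<\tau}x_{t,j_t}-d(\xi),\qquad d(\xi)=\frac1\tau\sum_{t=1}^{\tau}(\omega_t-\ell_t)^2\in[0,1]. \tag{3}$$

The robust value is $0$. Indeed, the policy $x=0$ costs at most $0$. Conversely, the adversary can always choose a side with $x_{t,j_t}\ge0$ and finish with $\omega=\ell$.

Problem (3) can be written in the stagewise linear form of Dabbene, Maggioni and Pflug. Use equality constraints to carry forward the constant $1$, the observed $\ell_t$ and the previous decision, and expand the squares. Shifts and slack variables give the standard form. All added variables are determined by the constraints, and we do not count them in $n_t$. To obtain a density, read $j_t$ from a uniform variable on $k_t$ disjoint closed unit intervals.

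To certify a value near $0$, a tree needs paths with small $d$ through all sides. In the common tree, one draw of $\omega$ serves all these paths. In the independent tree, each path needs its own draw.

**Theorem 1.** [Optimality gaps in the example] *For problem (3) and $0<\delta\le1$,*

$$\mathbb P\{v(\mathcal T_{\rm com}^N)<-\delta^2\}\le k\tau\,e^{-N\delta/k}. \tag{4}$$

*If all $M_t\ge2$, then*

$$\mathbb P\{v(\mathcal T_{\rm ind}^{\mathbf M})\ge-\delta^2\}\le\Big[(5\delta)^\tau M_\tau W_{\tau-1}(\mathbf M)\Big]^{D_{\tau-1}}. \tag{5}$$

*Proof of (4).* Except with probability $e^{-N\delta}$, some draw at stage $\tau$ has $\omega_\tau\le\delta$. Fix the first such draw. For given $t<\tau$ and $j$, a draw at stage $t$ has side $j$ and satisfies $|\ell_t-\omega_t|\le\delta$ with probability at least $\delta/k$.

By a union bound, all these draws exist except with the probability stated in (4). Against any feasible policy, the adversary chooses at each stage $t<\tau$ a side with $x_{t,j}\ge0$ and the corresponding draw. It then chooses $\omega$. The cost is at least $-\delta^2$.

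*Proof of (5).* Define scores $r(u)\in[0,1]$ backwards through the tree. At depth $\tau-1$, let $r(u)$ be the least value of $d$ among the children of $u$. At depth $t-1$ with $t<\tau$, let $r_j(u)$ be the least score among the children with side $j$, or $1$ if there is no such child. Set

$$r(u)=\frac1{k_t}\sum_{j=1}^{k_t}r_j(u).$$

The decision $x_{t,j}=r_j(u)-r(u)$ is feasible. Along any path $u_0,u_1,\dots$ it satisfies $x_{t,j_t}\le r(u_t)-r(u_{t-1})$, and $d\ge r(u_{\tau-1})$. Summing gives

$$v(\mathcal T_{\rm ind}^{\mathbf M})\le-r(u_0). \tag{6}$$

For $\theta>0$ and a node $u$ at depth $t$, let $\Phi_t(\theta)$ be the supremum, over histories of $u$, of the conditional expectation of $e^{-\theta r(u)}$. Bounding the maximum over children by a sum and using the Gaussian integral gives

$$\Phi_{\tau-1}(\theta)\le M_\tau(\pi\tau/\theta)^{\tau/2}.$$

Now let $u$ have depth $t-1$ with $t<\tau$, and let $u^1,\dots,u^{M_t}$ be its children. Then

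$$e^{-\theta r(u)}\le\prod_{j=1}^{k_t}\Big(e^{-\theta/k_t}+\sum_{i=1}^{M_t}\mathbf 1\{u^i\text{ has side }j\}\,e^{-\theta r(u^i)/k_t}\Big).$$

Expand the product. Terms that use a child twice vanish, and distinct children are independent given the history. Hence

$$\Phi_{t-1}(\theta)\le\Big(e^{-\theta/k_t}+\frac{M_t}{k_t}\Phi_t(\theta/k_t)\Big)^{k_t}\le\big(M_t\Phi_t(\theta/k_t)\big)^{k_t}.$$

The second inequality uses $r\le1$ and $1+M_t/k_t\le M_t$.

Write $D=D_{\tau-1}$. Since $\prod_{t<\tau}M_t^{D_t}=W_{\tau-1}(\mathbf M)^D$, iteration yields

$$\Phi_0(D\theta)\le\Big[M_\tau W_{\tau-1}(\mathbf M)(\pi\tau/\theta)^{\tau/2}\Big]^D.$$

By (6) and Markov's inequality, the probability in (5) is at most $e^{D\theta\delta^2}\Phi_0(D\theta)$. Take $\theta=\tau/(2\delta^2)$ and use $\sqrt{2\pi e}<5$. ∎

Choose $\tau$ to attain the maximum in (2). With branching $N$, the optimality gap of the common tree is then $O(N^{-2})$ in probability. That of the independent tree is at least of order $N^{-2/\kappa}$. For scalar decisions, this is $N^{-5/3}$ when $H=3$ and about $N^{-0.6}$ when $H=10$.

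The next three sections show that no convex program forces the independent tree to use a larger order of branching.

## Subtrees as random convex sets

Fix a level $\gamma\in[-\infty,\infty]$. A *position* of depth $t$ is a sequence $z=(x_1,\xi_1,\dots,x_t,\xi_t)$. A *continuation* is a tree for the stages $t+1,\dots,H$; for $t=H$ it is a single node. A continuation *refutes* $z$ if no policy on it, started from $z$, has cost strictly below $\gamma$ on all paths. Thus $\mathcal T$ refutes the empty position exactly when $v(\mathcal T)\ge\gamma$.

For $z$ of depth $t-1$, a label $a\in\Xi_t$ and a continuation $\mathcal S$ for the stages after $t$, put

$$C_z(a,\mathcal S)=\{y\in\mathbb R^{n_t}:\ \mathcal S\text{ does not refute }(z,y,a)\}.$$

This set is a projection of a convex set, so it is convex. A continuation whose root has the branches $(a_i,\mathcal S_i)$ refutes $z$ if and only if

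$$\bigcap_i C_z(a_i,\mathcal S_i)=\emptyset. \tag{7}$$

We use Helly's theorem: a finite family of convex sets in $\mathbb R^n$ with empty intersection has a subfamily of at most $n+1$ sets with empty intersection. The following consequence is the leave-one-out argument of Gärtner and Welzl (2001) and Calafiore and Campi (2005).

**Lemma 1.** *Let $C^1,C^2,\dots$ be independent copies of a random convex set $C\subseteq\mathbb R^n$ with finitely many possible values. Put $g=\min_y\mathbb P\{y\notin C\}$. Then, for $L\ge1$,*

$$g\,\mathbb P\{C^1\cap\dots\cap C^L\ne\emptyset\}\le\frac{n+1}{L+1}.$$

*Proof.* Choose a point in every nonempty intersection of possible values of $C$. Replace each value by the convex hull of the chosen points that it contains. This preserves the intersection pattern and does not decrease $g$, so we may assume that the sets are compact.

Among $L+1$ copies, call $i$ *critical* if the other sets intersect and their common point of least Euclidean norm is not in $C^i$. There are at most $n+1$ critical indices:

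- If the full intersection is empty, Helly's theorem gives at most $n+1$ sets with empty intersection. No other index is critical.
- Otherwise, let $y^*$ be the point of least norm in the full intersection. Helly's theorem gives at most $n+1$ sets whose intersection misses $\{y:\|y\|<\|y^*\|\}$. Removing any other set leaves $y^*$ as the point of least norm.

By symmetry, the last index is critical with probability at most $(n+1)/(L+1)$. By independence, this probability is at least the left side of the claim. ∎

## The decision at a single node

In this section the $\mathbb P_t$ have finite support. Fix integers $\lambda_t\ge N_t$ and $M_t$ with

$$m_t:=32k\lambda_t,\qquad M_t\ge8k\,m_t=256k^2\lambda_t.$$

Let $z$ have depth $t-1$. Draw $\xi\sim\mathbb P_t$ and, independently, a continuation $\mathcal S$ with independent samples and branching $M_{t+1},\dots,M_H$. Let $C^1,C^2,\dots$ be independent copies of $C_z(\xi,\mathcal S)$. Define

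$$G_z(y)=\mathbb P\{y\notin C^1\},\qquad p(z)=\mathbb P\{C^1\cap\dots\cap C^{m_t}=\emptyset\}.$$

By (7), $p(z)$ is the probability that an independent continuation refutes $z$ when only $m_t$ children of its root are retained. In particular, for $t<H$,

$$\mathbb E\,p(z,y,\xi)\le G_z(y). \tag{8}$$

Call $z$ *safe* if $p(z)\le1/4$. The plan is to build a policy on the competing tree that keeps every position safe. The next lemma supplies a default decision, together with a replacement to use when a child is unsafe under the default.

**Lemma 2.** *Let $z$ be safe and of depth $t-1$, where $t<H$. Write $p=p(z)$ and $\lambda=\lambda_t$.*

*(i) There is a point $y_0$ with $G_z(y_0)\le p^{1/k_t}/(4\lambda)$.*

*(ii) There is a set $F\subseteq\Xi_t$ with $\mathbb P_t(F)\le p/\lambda$ such that every $a\notin F$ has a point $y_a$ for which $(z,y_a,a)$ is safe and $G_z(y_a)\le1/(4\lambda)$.*

Part (i) is a variant of the fractional Helly theorem of Katchalski and Liu (1979). Part (ii), whose bound is linear in $p$, is what makes the final exponent sharp.

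*Proof.* Write $m=m_t$.

(i) Let $g=\min_yG_z(y)$. We may assume $g>0$. Put $L=\lfloor2k/g\rfloor$. By Lemma 1, $L$ copies have empty intersection with probability greater than $1/2$. Since $z$ is safe, $L>m$.

Whenever the intersection is empty, at most $k_t$ of the sets witness this. A uniformly random $m$-subset of the $L$ indices contains them with probability at least $(m/(2L))^{k_t}$, because $m\ge2k$. Therefore

$$p\ge\tfrac12\big(m/(2L)\big)^{k_t}\ge\tfrac12(8\lambda g)^{k_t}\ge(4\lambda g)^{k_t}.$$

(ii) Take $\mathcal S$ independent of the $C^i$, and let $F$ consist of the labels $a$ with

$$\mathbb P\{C_z(a,\mathcal S)\cap C^1\cap\dots\cap C^{m/2}=\emptyset\}\ge\tfrac12.$$

Split the $m$ branches that define $p$ into two halves. If a label of the first half lies in $F$, then the full intersection is empty with conditional probability at least $1/2$. Hence

$$1-e^{-m\mathbb P_t(F)/2}\le2p\le\tfrac12,$$

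which gives $\mathbb P_t(F)\le8p/m\le p/\lambda$.

Now fix $a\notin F$. From the branches at the root of $\mathcal S$, form $8k$ disjoint groups of size $m_{t+1}$. They define i.i.d. continuations $\mathcal S_1,\dots,\mathcal S_{8k}$, and $C_z(a,\mathcal S)\subseteq C_z(a,\mathcal S_j)$ for each $j$. Also split $C^1,\dots,C^{m/2}$ into $8k$ groups of size $2\lambda$. Let $E_j$ be the intersection of $C_z(a,\mathcal S_j)$ with the sets in the $j$th group.

The $E_j$ are i.i.d. convex sets. Since $a\notin F$, they intersect with probability greater than $1/2$. Lemma 1 gives a point $y_a$ with

$$\mathbb P\{y_a\notin E_1\}\le\frac{2k}{8k+1}<\frac14.$$

It follows that $p(z,y_a,a)=\mathbb P\{y_a\notin C_z(a,\mathcal S_1)\}<1/4$. It also follows that $(1-G_z(y_a))^{2\lambda}>3/4$, and so $G_z(y_a)\le1/(4\lambda)$. ∎

**Lemma 3.** *Let $z$ be safe and of depth $t-1$. Write $p=p(z)$, $\lambda=\lambda_t$ and $N=N_t$. There is a rule which, given independent draws $a_1,\dots,a_N$ from $\mathbb P_t$, either fails or returns a decision $y$, with the following properties.*

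*If $t<H$, then on success all positions $(z,y,a_i)$ are safe, and*

$$\mathbb P\{\text{failure}\}\le\frac N\lambda\,p+\frac{N^2}{\lambda^2}\,p^{1/k_t}, \tag{9}$$

$$\mathbb E\Big[\mathbf 1_{\rm success}\,\frac1N\sum_{i=1}^Np(z,y,a_i)\Big]\le\frac{p^{1/k_t}}\lambda. \tag{10}$$

*If $t=H$, then on success all $(z,y,a_i)$ have cost below $\gamma$, and the failure probability is at most $Np/\lambda$.*

*Proof.* Let $t<H$. Call $a$ *heavy* if $(z,y_0,a)$ is unsafe. By (8) and Markov's inequality, a draw is heavy with probability at most $\eta:=p^{1/k_t}/\lambda$. In the same way, for each fixed $a\notin F$, the position $(z,y_a,\xi)$ is unsafe with probability at most $1/\lambda$.

If no draw is heavy, return $y_0$. Otherwise let $a_i$ be the first heavy draw. Return $y_{a_i}$ if $a_i\notin F$ and all resulting positions are safe. In the remaining cases, fail.

Failure requires either a draw in $F$, or a pair $i\ne j$ such that $a_i\notin F$ is heavy and $(z,y_{a_i},a_j)$ is unsafe. Since $a_i$ and $a_j$ are independent, a union bound gives (9).

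The sum in (10), multiplied by the indicator, is at most

$$\sum_ip(z,y_0,a_i)+\sum_{i:\ a_i\text{ heavy},\ a_i\notin F}\Big(\frac14+\sum_{j\ne i}p(z,y_{a_i},a_j)\Big).$$

By (8) and Lemma 2, its expectation is at most

$$\frac{N\eta}4+N\eta\Big(\frac14+\frac N{4\lambda}\Big)\le N\eta.$$

This proves (10).

For $t=H$, return a suitable $y$ whenever one exists, and let $\psi$ be the probability that none does. Divide $m_H$ draws into groups of size $N$, discarding any remainder. Then $1-p\le(1-\psi)^{\lfloor m_H/N\rfloor}$. Since $p\le1/4$, we get $\psi\le4Np/m_H\le Np/\lambda$. ∎

## From one node to the whole tree

The rule of Lemma 3 uses no samples from later stages. This lets us apply it at all nodes, however they share their samples.

**Theorem 2.** [Independent samples against any sampled tree] *Let $\mathcal T$ be a sampled tree with branching $\mathbf N$. Let $\lambda_t\ge N_t$ be integers, let $M_t\ge256k^2\lambda_t$, and put*

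$$\Delta=\sum_{t=1}^H\frac{\bar N_t}{\lambda_tW_{t-1}(\boldsymbol\lambda)}+\sum_{t=1}^{H-1}\frac{N_t\bar N_t}{\lambda_tW_t(\boldsymbol\lambda)}.$$

*For every problem (1), with the two trees drawn independently,*

$$\mathbb P\{v(\mathcal T_{\rm ind}^{\mathbf M})<v(\mathcal T)\}\le\Delta+\exp\Big(-\frac{M_1}{256k\lambda_1}\Big).$$

*Proof.* Assume first that the measures have finite support. We claim that, for every level $\gamma$,

$$\text{the empty position is safe}\quad\Longrightarrow\quad\mathbb P\{v(\mathcal T)\ge\gamma\}\le\Delta. \tag{11}$$

Apply Lemma 3 from the root of $\mathcal T$ downwards, abandoning the descendants of any node where the rule fails. The positions reached at depth $t-1$ depend only on draws from stages before $t$. Given those draws, the children of each individual node have independent labels with law $\mathbb P_t$. So the lemma applies at every node that is reached.

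Give each reached node the weight $p(z)$ of its position, and give abandoned nodes weight $0$. For $t<H$, let $q_t$ be the expected average weight of the $\bar N_t$ nodes at depth $t$. By (10) and Jensen's inequality, $q_t\le q_{t-1}^{1/k_t}/\lambda_t$. Since $q_0\le1$, we obtain

$$q_t\le 1/W_t(\boldsymbol\lambda).$$

By the failure bounds in Lemma 3 and Jensen's inequality again, the expected number of failures is at most

$$\sum_{t=1}^H\bar N_{t-1}\frac{N_t}{\lambda_t}\,q_{t-1}+\sum_{t=1}^{H-1}\bar N_{t-1}\frac{N_t^2}{\lambda_t^2}\,q_{t-1}^{1/k_t}\le\Delta.$$

If there is no failure, the resulting policy costs less than $\gamma$ on every path. This proves (11).

We may assume $\Delta<1$. Among the finitely many possible values of $v(\mathcal T)$, let $\gamma$ be the largest with $\mathbb P\{v(\mathcal T)\ge\gamma\}>\Delta$. Then $\mathbb P\{v(\mathcal T)>\gamma\}\le\Delta$, and by (11) the empty position is unsafe at this level.

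The root of the independent tree has $\lfloor M_1/m_1\rfloor$ disjoint groups of $m_1$ branches. Each group refutes the empty position with probability greater than $1/4$, independently of the others. Thus

$$\mathbb P\{v(\mathcal T_{\rm ind}^{\mathbf M})<\gamma\}\le(3/4)^{\lfloor M_1/m_1\rfloor}\le e^{-M_1/(8m_1)}.$$

Adding the two probabilities proves the theorem for finite supports.

For general measures, first draw a pool of $R$ points from each $\mathbb P_t$. Let both trees sample uniformly from the pools. The bound holds conditionally on the pools, and hence unconditionally. As $R\to\infty$, the probability that two of the finitely many draws pick the same pool index tends to zero. Conditionally on no such repetition, the draws are independent with laws $\mathbb P_t$. The bound therefore passes to the limit. ∎

## The opposite comparison

The largest possible gain from leaving the common tree is easier to determine.

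**Theorem 3.** [Common samples against any sampled tree] *Let $\mathcal T$ be a sampled tree with branching $\mathbf M$, drawn independently of $\mathcal T_{\rm com}^{\mathbf N}$. For every problem (1),*

$$\mathbb P\{v(\mathcal T_{\rm com}^{\mathbf N})<v(\mathcal T)\}\le D_H\sum_{t=1}^H\frac{\bar M_t}{N_t+\bar M_t}.$$

*If $\mathcal T=\mathcal T_{\rm ind}^{\mathbf M}$, then for each $t$ there is a problem for which this probability equals $\bar M_t/(N_t+\bar M_t)$.*

*Proof.* We first show, by backward induction, that a continuation refuting a position $z$ of depth $t-1$ has a refuting subtree with at most $k_t\cdots k_H$ leaves. The claim is trivial at depth $H$.

By the induction hypothesis, each set $C_z(a_i,\mathcal S_i)$ in (7) is the intersection of the sets $C_z(a_i,\mathcal S')$ over subtrees $\mathcal S'\subseteq\mathcal S_i$ with at most $k_{t+1}\cdots k_H$ leaves. Helly's theorem selects at most $k_t$ of these sets with empty intersection. The union of their branches refutes $z$, which completes the induction. Taking $\gamma$ to be the value of the tree shows that every scenario tree has a subtree with the same value and at most $D_H$ leaves.

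Now generate the two sampled trees by first drawing one pool per stage and then assigning its elements to their roles by a uniformly random permutation. At stage $t$, exactly $N_t$ elements go to the common tree and at most $\bar M_t$ go to $\mathcal T$.

The common tree on the full pools contains both trees. Before drawing the permutations, choose a subtree of it with the same value and at most $D_H$ leaves. If all labels of this subtree go to $\mathcal T_{\rm com}^{\mathbf N}$, then $v(\mathcal T_{\rm com}^{\mathbf N})\ge v(\mathcal T)$. A union bound over these labels gives the inequality.

For the last assertion, take $f=\xi_t$ with $\xi_t$ uniform on $[0,1]$. The two values are then the maxima of $N_t$ and of $\bar M_t$ independent draws. ∎

## The required sample sizes

Let $M^*(N)$ be the least $M$ for which $\mathcal T_{\rm ind}^M$ matches $\mathcal T_{\rm com}^N$. Let $N^*(M)$ be the least $N$ for which $\mathcal T_{\rm com}^N$ matches $\mathcal T_{\rm ind}^M$. The preceding bounds combine into the main result.

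**Theorem 4.** [Exact orders of the required branching] *Fix $H$, $n_1,\dots,n_H$ and $\beta\in(0,1)$, and let $\kappa$ be given by (2). Then*

$$M^*(N)=\Theta(N^\kappa),\qquad N^*(M)=\Theta(M^H).$$

*More precisely, the independent tree with branching*

$$256k^2\,\lceil\ln(2/\beta)\rceil\,\lceil4HN^\kappa/\beta\rceil$$

*matches every sampled tree with branching $N$. The common tree with branching $\lceil HD_HM^H/\beta\rceil$ matches every sampled tree with branching $M$.*

*Proof.* Both bounds on $N^*(M)$ and the last assertion follow from Theorem 3.

For the upper bound on $M^*(N)$, apply Theorem 2 with all $\lambda_t$ equal to $\lambda=\lceil4HN^\kappa/\beta\rceil$. Every term of $\Delta$ has the form $N^s/\lambda^{1+\sigma_{s-1}}$ with $1\le s\le H$. By (2), each term is at most $\beta/(4H)$, so $\Delta\le\beta/2$. The exponential term is also at most $\beta/2$.

For the lower bound, suppose that $\mathcal T_{\rm ind}^{\mathbf M}$ matches $\mathcal T_{\rm com}^N$. Increasing the branching preserves this property, so at the cost of a factor $2$ we may assume all $M_t\ge2$. Put

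$$\epsilon=(1-\beta)/2,\qquad\delta=\frac{k\ln(kH/\epsilon)}N,$$

and let $N$ be large enough that $\delta\le1$.

For problem (3), inequality (4) gives $v(\mathcal T_{\rm com}^N)\ge-\delta^2$ with probability at least $1-\epsilon$. Hence $v(\mathcal T_{\rm ind}^{\mathbf M})\ge-\delta^2$ with probability at least $1-\epsilon-\beta=\epsilon$. By (5), there is a constant $c>0$, independent of $N$, such that

$$M_\tau W_{\tau-1}(\mathbf M)\ge cN^\tau\qquad(\tau=1,\dots,H). \tag{12}$$

For equal branching this reads $M^{1+\sigma_{\tau-1}}\ge cN^\tau$. Choose $\tau$ to attain the maximum in (2). ∎

So, up to constants, each of the two schemes is the hardest competitor for the other among all ways of sharing samples. Some values of the exponents are:

| $H$ | $\kappa$ for $n=1$ | $\kappa$ for $n=4$ | exponent of $N^*(M)$ |
|---|---|---|---|
| 2 | 1 | 1 | 2 |
| 3 | 6/5 | 15/11 | 3 |
| 4 | 16/11 | 25/14 | 4 |
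| 10 | ≈ 3.34 | ≈ 4.44 | 10 |

For long horizons, letting the branching depend on the stage does not remove the loss.

**Corollary.** [Number of scenarios] *Fix $H$ and $\beta$, let all $n_t=n$, and put $\alpha=2+1/n$. Allow the matching tree any branching vector.*

*(i) The least number of leaves of an independent tree that matches $\mathcal T_{\rm com}^N$ is*

$$\Omega\big(N^{H(H+1)/(2\alpha)}\big)\quad\text{and}\quad O\big(N^{H(H+1)/(2\alpha)+2H}\big).$$

*(ii) The least number of leaves of a common tree that matches $\mathcal T_{\rm ind}^M$ is $\Theta(M^{H(H+1)/2})$.*

*Proof.* (i) Multiply (12) over $\tau$. Each $M_t$ appears with exponent at most $1+\sum_{i\ge0}k^{-i}=\alpha$. This gives the lower bound.

For the upper bound, let $N\ge2$ and put

$$\lambda_t=\big\lceil(4H/\beta)N^{t/\alpha+2}\big\rceil,\qquad M_t=256k^2\lceil\ln(2/\beta)\rceil\lambda_t.$$

Since $\sum_{i\ge0}ik^{-i}\le2\le\alpha$, we have

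$$\log_NW_t(\boldsymbol\lambda)\ge\frac1\alpha\sum_{i\ge0}k^{-i}(t-i)\ge t-\frac t\alpha-1.$$

Every term of $\Delta$ is therefore at most $\beta/(4H)$, and Theorem 2 applies.

(ii) By Theorem 3, branching $N_t$ of order $M^t$ at each stage is necessary and sufficient. ∎

## Conclusions

- For fixed horizon, dimensions and confidence, no other way of sharing samples gains more than an $H$th power in branching over the common tree. Independent sampling attains this gain on some problems.
- For $H=2$, the case treated numerically by Dabbene, Maggioni and Pflug, independent sampling never loses more than a constant factor in branching. For $H\ge3$ its worst-case requirement is exactly of order $N^\kappa$, where $H/3<\kappa\le H/2$.
- These are worst-case statements over the class (1). They concern trees whose branching depends only on the stage and whose samples are drawn without regard to $f$. We do not claim that the constants are optimal in $H$, $n_t$ or $\beta$.
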